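# Oracle Efficiency of Regularization-Based Continual Learning Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2024) proved that generalized $\ell_2$-regularization matches joint training on linear regression tasks with commuting covariance matrices and a common parameter. We extend this theorem to smooth strongly convex losses, a class that covers logistic, probit and Poisson regression with bounded linear predictors. Our main result is a nonasymptotic bound on the distance between a corrected regularized estimator and the pooled oracle. It allows arbitrary designs, task sizes, task orders and task parameters, and it vanishes for the squared loss. If the tasks share a parameter and the pooled design is well conditioned, the estimator attains the oracle risk, including its constant, once the total sample size $N$ is of larger order than $p^2$, where $p$ is the dimension. We prove that no quadratic penalty chosen from the data can improve this threshold. Finally, we show that holding back $O(p)$ high-leverage samples brings the requirement down to $N\gtrsim p$ at any fixed accuracy, and that a buffer of this order is necessary.

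## 1 Introduction

A continual learner sees tasks one at a time and must discard most of each dataset before the next one arrives. To prevent catastrophic forgetting, regularization-based methods keep a quadratic penalty in place of the discarded data. The basic statistical question is how much this costs relative to an oracle that keeps everything.

Zhao et al. (2024) answered the question for linear regression. Their main theorem shows that generalized $\ell_2$-regularization (GR), with suitable weight matrices, has no larger error than the oracle. They point to three restrictions: the covariance matrices commute, the loss is quadratic, and the tasks share a parameter. For the squared loss, commutativity is easy to remove, because a quadratic summarizes the old data exactly and GR becomes recursive least squares (Plackett, 1950).

The real obstacle is the loss. A nonquadratic loss must be expanded around an estimate, and under covariate shift that estimate may be poor in directions that only later tasks reveal. By then the data are gone and the expansion cannot be redone. We determine when this matters. Our contributions are the following.

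- **An oracle theorem without the three restrictions.** We bound the distance from a corrected GR estimator to the oracle in terms of the leverages that the samples have on arrival (Theorem 4.2). The constant depends on neither the dimension nor the number of tasks, and a task may consist of a single sample. The risk formula of Zhao et al. is a special case.
- **The sharp threshold for quadratic penalties.** For well-conditioned pooled designs, our estimator is efficient when $N/p^2\to\infty$ (Corollary 4.4). No fixed value of $N/p^2$ suffices for any quadratic penalty, and on some designs every such method is inconsistent although the oracle is consistent (Theorem 3.1).
- **A way past the threshold.** A deterministic buffer of $O(p)$ samples gives any prescribed relative accuracy once $N/p$ is large (Theorem 4.5). Total memory remains $O(p^2)$, the order needed to store one weight matrix.

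### 1.1 Related Work

**Continual learning algorithms.** Hessian-weighted penalties include elastic weight consolidation (EWC; Kirkpatrick et al., 2017) and renewable estimation (Luo and Song, 2020). Our algorithms are built from known ideas. Schifano et al. (2016) expand each batch around an auxiliary estimate. Zhang and Guo (2022) use a conservative recursion to steer a second, more efficient one. Daxberger et al. (2023) combine penalties with replay. Our buffer uses online leverage scores (Cohen et al., 2016) and the outlier removal rule of Dunagan and Vempala (2004). What we add is the risk bounds and the matching lower bound.

**Theory of continual learning.** For the squared loss, Li et al. (2025) analyze GR under random design for two tasks with commuting covariances. Levinstein et al. (2025), Karpel et al. (2026) and Karpel and Soudry (2026) study the optimal regularization strength. For nonlinear models, Yin et al. (2020) analyze penalties as loss approximations, Zhu et al. (2025) prove almost sure convergence under weak excitation, and Peng et al. (2026) bound the error of replay and distillation. These nonlinear results do not identify the oracle constant. Knoblauch et al. (2020) and Chen et al. (2022) prove worst-case memory lower bounds for rich task families. Our lower bound concerns well-specified logistic regression.

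**One-pass estimation.** The closest results are two online Bernstein–von Mises theorems. Lee et al. (2025) obtain equivalence with the full posterior when every batch has size $\gg p^3$. Lee et al. (2026) allow single samples, but require a warm start and a smallest Hessian eigenvalue that grows linearly throughout the rest of the stream. Their squared error in the Hessian norm is $O(p\log N)$, and their equivalence bound involves smoothness constants that may grow with $p$. Zhang et al. (2025) allow arbitrary and even adaptive features, and also incur a logarithmic factor. We obtain squared error $O(p)$ with no excitation or warm start, and the oracle constant under a condition on the pooled design alone. Unlike these papers, we study expected risk, and we do not treat posteriors or adaptive features.

## 2 Continual Regression with a General Loss

**Data.** The samples $(x_i,y_i)$, $i\le N$, are divided into consecutive tasks $I_1,\dots,I_T$. The features $x_i\in\mathbb R^p$ are fixed. Write $I_{1:t}=I_1\cup\dots\cup I_t$. Given a matrix $V_0\succ0$, put
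$$
G_t=\sum_{i\in I_t}x_ix_i^\top,\qquad S_t=G_1+\dots+G_t,\qquad V_t=V_0+S_t .
$$
Sample $i$ has loss $f_i(x_i^\top w)$, where $f_i(z)=\ell(z,y_i)$ is scaled so that $f_i''\ge1$. For a target $w_*$ define
$$
z_i^*=x_i^\top w_*,\qquad \beta_i=\mathbb E f_i'(z_i^*),\qquad \varepsilon_i=\beta_i-f_i'(z_i^*),\qquad a_i=\mathbb E f_i''(z_i^*).
$$
The tasks share the parameter $w_*$ when all $\beta_i=0$.

For logistic, probit and Poisson regression we assume a known bound $|z_i^*|\le z_0$. Outside $[-z_0,z_0]$ we continue the negative log-likelihood by its second-order Taylor polynomial at the nearer endpoint. We then divide by the smallest curvature.

**Evaluation metric.** We use the estimation error $\mathcal L(\hat w)=\mathbb E\|\hat w-w_*\|^2$ and the norm $\|w\|_{V}^2=w^\top Vw$. When $S_t\succ0$, the classical benchmark is
$$
\mathcal L_t^*=\operatorname{tr}(F_t^{-1}\Omega_tF_t^{-1}),\qquad F_t=\sum_{i\in I_{1:t}}a_ix_ix_i^\top,\qquad \Omega_t=\sum_{i\in I_{1:t}}\operatorname{Var}(\varepsilon_i)\,x_ix_i^\top .
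$$
For a correctly specified likelihood this is the Cramér–Rao bound, and the modification above does not change it.

If $\|x_i\|\le R$ for all $i$, we describe the pooled design by
$$
m_t=\frac{\lambda_{\min}(S_t)}{R^2},\qquad \kappa_t=\frac{p}{\lambda_{\min}(S_t)\operatorname{tr}S_t^{-1}}\in[1,p].
$$
The number $\kappa_t$ is at most the condition number of $S_t$. In the usual scaling $R^2\asymp p$ and $S_T\asymp NI$, we have $m_T\asymp N/p$ and $\kappa_T\asymp1$.

**Oracle estimator.** With all data available, one would compute
$$
\hat w_t^{\rm ORA}=\arg\min_w\Big\{\sum_{i\in I_{1:t}}f_i(x_i^\top w)+\tfrac12\|w\|_{V_0}^2\Big\}.
$$

## 3 Learning Algorithms

### 3.1 Corrected Generalized $\ell_2$-Regularization

The corrected estimator (CGR) runs two regularized updates. The first uses conservative weights and supplies an expansion point. The second uses the actual curvature at that point.

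> **Algorithm 1 (CGR).** Start from $\hat w_0^{\rm GR}=\hat w_0^{\rm CGR}=0$ and $H_0=V_0$. For each task $t$:
>
> 1. Compute $\hat w_t^{\rm GR}=\arg\min_w\big\{\sum_{i\in I_t}f_i(x_i^\top w)+\frac12\|w-\hat w_{t-1}^{\rm GR}\|_{V_{t-1}}^2\big\}$.
> 2. For $i\in I_t$, set $z_i=x_i^\top\hat w_t^{\rm GR}$ and $g_i(z)=f_i'(z_i)(z-z_i)+\frac12f_i''(z_i)(z-z_i)^2$.
> 3. Compute $\hat w_t^{\rm CGR}=\arg\min_w\big\{\sum_{i\in I_t}g_i(x_i^\top w)+\frac12\|w-\hat w_{t-1}^{\rm CGR}\|_{H_{t-1}}^2\big\}$.
> 4. Set $V_t=V_{t-1}+G_t$ and $H_t=H_{t-1}+\sum_{i\in I_t}f_i''(z_i)x_ix_i^\top$, and discard the task.

The state consists of two vectors and two matrices. For the squared loss, both updates equal the GR update of Zhao et al. with weight matrix $V_{t-1}/|I_t|$.

### 3.2 Limits of Quadratic Penalties

Consider two tasks with design matrices $X_1,X_2$. A *penalty method with $r$ replays* first chooses a center $c$, a matrix $H\succ0$, and stored or synthetic features $\tilde x_1,\dots,\tilde x_r$. These may be arbitrary measurable functions of both designs, the labels of task 1, and independent randomness. The method then outputs a minimizer of
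$$
\Psi(X_2w,\tilde x_1^\top w,\dots,\tilde x_r^\top w)+\tfrac12\|w-c\|_H^2. \tag{1}
$$
The function $\Psi\not\equiv+\infty$ takes values in $(-\infty,+\infty]$ and may depend on all labels.

With $r=0$, this class contains CGR, EWC, continual ridge regression, and GR with any positive definite weights computed from the past. Taking $\Psi$ to encode a linear constraint gives the minimum norm estimator and preconditioned early stopping. The method is not given $w_*$.

**Theorem 3.1 (Lower bound for penalty methods).** *There are an absolute constant $C_0$ and positive numbers $c_1,c_2,\dots$ with the following property. For all integers $n,J\ge1$ and $k\ge D\ge2$, there is a two-task logistic regression design with*
$$
p=J(k+1),\qquad R^2=2,\qquad nk/4\le m_2\le nk/2,\qquad D/4\le\kappa_2\le6D,
$$
*such that, on $\mathcal W=\{w:\max_i|x_i^\top w|\le2,\ \|w\|^2\le4p\}$:*

1. *The oracle with $V_0=\lambda I$, $0<\lambda\le 2$, satisfies $\max\{\mathcal L(\hat w_2^{\rm ORA}),\mathcal L_2^*\}\le C_0J/D$ for all $w_*\in\mathcal W$.*
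2. *Every penalty method with $r$ replays satisfies $\sup_{w_*\in\mathcal W}\mathcal L(\hat w_2)\ge c_n(J-r)$.*

The theorem has three consequences.

*Inconsistency.* For $n=1$ and $r=0$, every method loses a factor of order $\kappa_2$. If also $J=1$ and $D=k$, the oracle has error $O(1/p)$, while every method has worst-case error at least $c_1$.

*No fixed value of $m_2/p$ suffices.* Given $K>0$, take $J=1$, $n\ge8K$ and a constant $D\ge2C_0/c_n$. For all large $p$ we have $m_2\ge Kp$ and bounded $\kappa_2$. Yet without replay the worst-case error is at least twice the oracle's.

*Replay must grow linearly in $p$.* Take $n=1$, fix $D\ge4C_0/c_1$ and any $k\ge D$, and let $J$ grow. With at most $p/(2k+2)$ replays, the worst-case error is again at least twice the oracle's. This holds however large the constant $m_2\asymp k$ is.

The construction adapts the incidental parameter problem of Neyman and Scott (1948). Task 1 mixes a coordinate of interest with many nuisance coordinates, and task 2 reveals only the nuisance coordinates. The oracle then refits task 1, whereas a penalty can make only an affine correction.

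## 4 Corrected Regularization Attains the Oracle Risk

### 4.1 Assumptions

**Assumption 4.1 (Independent labels).** The labels are independent, and $\mathbb E\varepsilon_i^8\le\nu^8$ for all $i$.

**Assumption 4.2 (Smooth convex loss).** For all $i,z,z'$,
$$
1\le f_i''(z)\le L,\qquad |f_i''(z)-f_i''(z')|\le\omega\min\{1,|z-z'|\}.
$$

The squared loss has $\omega=0$. The three likelihoods of Section 2 satisfy both assumptions with constants depending only on $z_0$. The main theorem needs nothing else. To compare with $\mathcal L_t^*$, we add a third assumption.

**Assumption 4.3 (Common parameter and scaling).** For all $i$ we have $\beta_i=0$, $\operatorname{Var}(\varepsilon_i)\ge\sigma^2>0$ and $\|x_i\|\le R$. Moreover, $R^2\|w_*\|^2\le Bp$.

Throughout, $C$ denotes a constant depending only on $(L,\omega,\nu)$, and also on $(\sigma,B)$ when Assumption 4.3 is in force. Statements involving $\mathcal L_t^*$ assume $S_t\succ0$. We measure inefficiency by
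$$
\operatorname{gap}_t(\hat w)=\Big(\sqrt{\mathcal L(\hat w)/\mathcal L_t^*}-1\Big)^2 .
$$

**Lemma 4.1 (Risk of the oracle).** *Under Assumptions 4.1–4.3, with $V_0=\lambda I$ and $0<\lambda\le R^2$,*
$$
\operatorname{gap}_t(\hat w_t^{\rm ORA})\le C\kappa_t/m_t .
$$

### 4.2 Main Results

For $i\in I_s$, let $\tau_i=x_i^\top V_s^{-1}x_i\le1$ be the leverage of sample $i$ on arrival. Let
$$
h_t=\max_{i\in I_{1:t}}x_i^\top V_t^{-1}x_i\le1,\qquad b_t=\|w_*\|_{V_0}^2+\sum_{i\in I_{1:t}}\beta_i^2 .
$$
Thus $h_t$ is the largest leverage in the pooled design, while $b_t$ measures the initial error and the disagreement among tasks.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, for every $V_0\succ0$, every $t$ and every set $A\subseteq I_{1:t}$,*
$$
\mathbb E\|\hat w_t^{\rm CGR}-\hat w_t^{\rm ORA}\|_{V_t}^2\le C\omega^2\Big\{\min(b_t,h_tb_t^2)+h_t\Big(\sum_{i\in A}\tau_i\Big)^2+\sum_{i\in I_{1:t}\setminus A}\tau_i^2\Big\}. \tag{2}
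$$
*In addition,*
$$
\mathbb E\|\hat w_t^{\rm GR}-w_*\|_{V_t}^2\le C\Big(p+b_t+\sum_{i\in I_{1:t}}\tau_i^2\Big). \tag{3}
$$

In the classical regime the oracle's own squared error in this norm is of order $p$, so we need the right side of (2) to be $o(p)$. The usual potential argument produces $\sum_i\tau_i$, which typically grows like $p\log(N/p)$. We instead subtract an explicit linear process and apply the potential argument only to the remainder. This produces $\sum_i\tau_i^2$, which for bounded features stays bounded however long the stream is.

The case $\omega=0$ recovers the known linear theory.

**Corollary 4.3.** *For the squared loss, $\hat w_t^{\rm CGR}=\hat w_t^{\rm GR}=\hat w_t^{\rm ORA}$. Suppose also that $\beta_i=0$ and $\operatorname{Var}(\varepsilon_i)=\sigma^2$. Let $(s_j,u_j)$ be orthonormal eigenpairs of $S_t$, with $e_j=(u_j^\top w_*)^2>0$. Then the choice $V_0=\sum_j(\sigma^2/e_j)u_ju_j^\top$ gives*
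$$
\mathcal L(\hat w_t^{\rm GR})=\sum_{j=1}^p\frac{\sigma^2}{\sigma^2/e_j+s_j}.
$$

When the $G_t$ commute, one basis serves all $t$, and this is the formula of Zhao et al. For general losses we use an initialization that does not involve $w_*$. Define the nondecreasing function $\Phi(s)=\min\{1,s\log^2(e+1/s)\}$, with $\Phi(0)=0$.

**Corollary 4.4.** *Under Assumptions 4.1–4.3, with $V_0=R^2I$, for every $t$,*
$$
\mathbb E\|\hat w_t^{\rm GR}-w_*\|_{V_t}^2\le Cp,\qquad \mathbb E\|\hat w_t^{\rm CGR}-\hat w_t^{\rm ORA}\|_{V_t}^2\le C\omega^2p\,\Phi(ph_t).
$$
*Consequently,*
$$
\mathcal L(\hat w_t^{\rm GR})\le C\kappa_t\mathcal L_t^*,\qquad \operatorname{gap}_t(\hat w_t^{\rm CGR})\le C\kappa_t\big\{m_t^{-1}+\Phi(p/m_t)\big\}.
$$

These bounds involve only the pooled design, so they hold for every ordering of the samples and every division into tasks. For bounded $\kappa_t$, GR always attains the oracle rate, and CGR attains the oracle constant when $m_t/p\to\infty$. By Theorem 3.1, no penalty method without replay can improve either the factor $\kappa_t$ in the first bound or the condition $m_t/p\to\infty$.

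### 4.3 An Algorithm with a Small Buffer

Bound (2) attributes the loss of efficiency to samples that are expanded while their leverage is high. The deferred estimator (DGR) keeps such samples until their leverage falls.

> **Algorithm 2 (DGR).** Fix $\alpha\in(0,1]$. Initialize Algorithm 1 with $V_0=\alpha R^2I$, and set $\mathcal B_0=\emptyset$. Let $V$ denote the matrix that its Step 1 would currently use. For each task $t$:
>
> 1. Set $\mathcal P_t=\mathcal B_{t-1}\cup I_t$ and $\mathcal B_t=\emptyset$.
> 2. While some $i\in\mathcal P_t$ has $x_i^\top(V+\sum_{j\in\mathcal P_t}x_jx_j^\top)^{-1}x_i>\alpha$, move the first such $i$ from $\mathcal P_t$ to $\mathcal B_t$.
> 3. Pass $\mathcal P_t$, which may be empty, to Algorithm 1 as one task.
> 4. Pass $\mathcal B_t$ as one further task to a temporary copy of Algorithm 1, and report its corrected estimate as $\hat w_t^{\rm DGR}$.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, for every $t$, the buffer satisfies $|\mathcal B_t|\le4(p/\alpha)\log(e/\alpha)$. With the oracle using the same $V_0$,*
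$$
\mathbb E\|\hat w_t^{\rm DGR}-\hat w_t^{\rm ORA}\|_{V_t}^2\le C\omega^2p\,\{\alpha\log(e/\alpha)+h_t\},
$$
$$
\operatorname{gap}_t(\hat w_t^{\rm DGR})\le C\kappa_t\{\alpha\log(e/\alpha)+m_t^{-1}\}.
$$

For bounded $\kappa_t$, any fixed relative accuracy therefore needs only $O(p)$ stored samples and a sufficiently large constant $m_t$. In the usual scaling the latter means $N\gtrsim p$. Theorem 3.1 shows that the linear dependence of the buffer on $p$ is necessary for such a guarantee.

## 5 Extensions

**Distinct true parameters.** Suppose that $\mathbb Ef_i'(x_i^\top w^{(t)})=0$ for $i\in I_t$. Theorem 4.2 applies to any reference point $w_*$ satisfying Assumption 4.1, and $|\beta_i|\le L|x_i^\top(w^{(t)}-w_*)|$. If $\sum_t\|w^{(t)}-w_*\|_{G_t}^2\le N\Delta^2$, heterogeneity adds at most $Ch_TN^2\Delta^4$ to (2). In the usual scaling this is $o(p)$ when $\Delta=o(N^{-1/4})$. Thus CGR can track joint training even when the tasks differ by much more than $N^{-1/2}$. Whether joint training is itself desirable is a separate question.

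**Random designs.** If Assumption 4.1 holds conditionally on all features, then so does Theorem 4.2, and the bounds can be averaged over the design.

## 6 Conclusion

For smooth nonquadratic losses and well-conditioned pooled designs, quadratic penalties attain the oracle risk under arbitrary covariate shift when $N\gg p^2$, and in the worst case no earlier. A buffer of order $p$ lowers the requirement to $N\gtrsim p$ at fixed accuracy. Two questions remain open. Our bounds on the buffer size match in $p$, but not in their dependence on the accuracy and on $\kappa_t$. Also, our constants depend on the curvature ratio of the loss, which for logistic regression is exponential in $z_0$.

## References

- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.
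- Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- Daxberger, E., et al. (2023). Improving continual learning by accurate gradient reconstructions of the past. *TMLR*.
- Dunagan, J., and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68.
- Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D., and Evron, I. (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
- Karpel, G., and Soudry, D. (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.
- Kirkpatrick, J., et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS* 114.
- Knoblauch, J., Husain, H., and Diethe, T. (2020). Optimal continual learning has perfect memory and is NP-hard. *ICML*.
- Lai, T. L., and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
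- Lee, J., Choi, J., and Chae, M. (2025). Online Bernstein–von Mises theorem. arXiv:2504.05661.
- Lee, J., Choi, J., Kim, D., and Chae, M. (2026). Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442.
- Levinstein, R., et al. (2025). Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501.
- Li, H., Wu, J., and Braverman, V. (2025). Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.
- Luo, L., and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *JRSS B* 82.
- Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Peng, L., Tadipatri, U. K. R., Xu, Z., Eaton, E., and Vidal, R. (2026). Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.
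- Plackett, R. L. (1950). Some theorems in least squares. *Biometrika* 37.
- Schifano, E. D., Wu, J., Wang, C., Yan, J., and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics* 58.
- Yin, D., Farajtabar, M., Li, A., Levine, N., and Mott, A. (2020). Optimization and generalization of regularization-based continual learning: A loss approximation viewpoint. arXiv:2006.10974.
- Zhang, L., and Guo, L. (2022). Adaptive identification with guaranteed performance under saturated observation and non-persistent excitation. Preprint.
- Zhang, Y.-J., Xu, S.-A., Zhao, P., and Sugiyama, M. (2025). Generalized linear bandits: Almost optimal regret with one-pass update. arXiv:2507.11847.
- Zhao, X., Wang, H., Huang, W., and Lin, W. (2024). A statistical theory of regularization-based continual learning. *ICML*. arXiv:2406.06213.
- Zhu, F., Liu, Y., et al. (2025). Global convergence of continual learning on non-IID data. arXiv:2503.18511.

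# Appendix

## A Proofs for Section 3

**Proof of Theorem 3.1.** We use Lemma 4.1, whose proof in Appendix B does not depend on this theorem.

*The design.* Split the coordinates into $J$ blocks, each with standard basis $e_0,\dots,e_k$. In each block and for each $1\le j\le k$, task 1 has $n$ samples with feature $e_0+e_j$, and task 2 has $nDk$ samples with feature $e_j$. Labels are Bernoulli with mean $\mu(x_i^\top w_*)$, where $\mu(z)=e^z/(1+e^z)$.

On one block,
$$
g^\top S_2g=n\sum_{j\ge1}(g_0+g_j)^2+nDk\sum_{j\ge1}g_j^2 .
$$
We have $g_0^2/2-g_j^2\le(g_0+g_j)^2\le2g_0^2+2g_j^2$ and $Dk\ge2$. Hence this block of $S_2$ lies between $\frac12$ and $2$ times $nk\operatorname{diag}(1,D,\dots,D)$. Also $e_0^\top S_2e_0=nk$. Using $k\ge D$, we get
$$
\frac{nk}2\le\lambda_{\min}(S_2)\le nk,\qquad \frac{J}{2nD}\le\operatorname{tr}S_2^{-1}\le\frac{4J}{nD}.
$$
The stated bounds on $m_2$ and $\kappa_2$ follow, and $\kappa_2/m_2\le24$. On $\mathcal W$, Assumptions 4.1–4.3 hold with $z_0=2$ and absolute constants. Lemma 4.1 and inequality (12) below now give part 1.

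*A prior.* For $0\le l\le n$, let
$$
\phi_l(z)=\mu(z)^l(1-\mu(z))^{n-l}=\frac{e^{lz}}{(1+e^z)^n}.
$$
All integrals below are over $[-1,1]$. The $2n+2$ functions $\phi_l$ and $z\phi_l$ are linearly independent, because the functions $e^{lz}$ and $ze^{lz}$ are. Inverting their Gram matrix gives a continuous function $\chi$ with
$$
\int\chi\phi_l=0,\qquad \int z\chi\phi_l=\int\phi_l\qquad(0\le l\le n). \tag{4}
$$
Since $\sum_l\binom nl\phi_l=1$, also $\int\chi=0$. Choose $\eta\in(0,1]$ with $\eta\sup|\chi|\le\frac12$.

Generate the blocks of $w_*$ independently as follows. Draw independent uniform signs $\theta$ and $\zeta$. Given these, draw $U_1,\dots,U_k$ independently from the density $\frac12(1+\zeta\eta\chi)$ on $[-1,1]$. Set $w_{*,0}=\theta$ and $w_{*,j}=U_j-\theta$. Then $w_*\in\mathcal W$.

*The posterior after task 1.* Let $\mathbf y_1$ denote the labels of task 1. The $n$ labels at $e_0+e_j$ have success probability $\mu(U_j)$. By (4), given $(\theta,\zeta)$, a pattern with $l$ successes has probability $\frac12\int\phi_l$. This does not depend on the signs, so they remain independent and uniform given $\mathbf y_1$.

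Given $(\mathbf y_1,\theta,\zeta)$, the $U_j$ are independent with densities $(1+\zeta\eta\chi)\phi_{l_j}/\int\phi_{l_j}$, where $l_j$ counts the successes at $e_0+e_j$. By (4), their means are
$$
\frac{\int z\phi_{l_j}}{\int\phi_{l_j}}+\zeta\eta .
$$
Only finitely many densities occur, so their variances are at least some $v_n>0$. With $\bar g=\sum_{j\ge1}g_j$, the law of total variance gives, within a block,
$$
\operatorname{Var}(g^\top w_*\mid\mathbf y_1)\ge(g_0-\bar g)^2+\eta^2\bar g^2+v_n\sum_{j\ge1}g_j^2\ge c_n\|g\|^2,
$$
where $c_n=\min(\eta^2/2,v_n)$. The blocks are conditionally independent, so $\operatorname{Cov}(w_*\mid\mathbf y_1)\succeq c_nI$.

*The constraint imposed by a penalty.* Condition on the method's independent randomness. Let $\mathcal N$ be the space of vectors orthogonal to the rows of $X_2$ and to $\tilde x_1,\dots,\tilde x_r$. Then $\dim\mathcal N\ge J-r$. The first term of (1) is constant along $\mathcal N$, so every minimizer satisfies $d^\top H(\hat w_2-c)=0$ for all $d\in\mathcal N$.

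Let $P$ be the orthogonal projection onto $H\mathcal N$. Then $P\hat w_2=Pc$ and $\operatorname{tr}P\ge J-r$. Both $P$ and $c$ are functions of $\mathbf y_1$. Averaging over the prior and the data,
$$
\mathbb E\|\hat w_2-w_*\|^2\ge\mathbb E\|P(c-w_*)\|^2\ge\mathbb E\operatorname{tr}\{P\operatorname{Cov}(w_*\mid\mathbf y_1)\}\ge c_n(J-r).
$$
The supremum over $\mathcal W$ is at least this average. ∎

## B Proofs for Section 4

### B.1 Preliminaries

Write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Let $d_j$ be martingale differences in a Euclidean space, and let $q\ge2$. The square function inequality (Burkholder, 1988), followed by Minkowski's inequality, gives
$$
\Big\|\sum_jd_j\Big\|_{L^q}^2\le C_q\sum_j\|d_j\|_{L^q}^2, \tag{5}
$$
where $C_q$ depends only on $q$.

Put $\eta_i=f_i''(z_i^*)-a_i$. The pairs $(\eta_i,\varepsilon_i)$ are centered and independent across $i$, and $|\eta_i|\le L$. For deterministic vectors $c_{ij}$,
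$$
\Big\|\sum_{i\ne j}c_{ij}\eta_i\varepsilon_j\Big\|_{L^4}^2\le C\sum_{i\ne j}\|c_{ij}\|^2. \tag{6}
$$
To see this, apply (5) to the martingale differences $\eta_i\sum_{j<i}c_{ij}\varepsilon_j$. Their two factors are independent, so we can apply (5) again to the inner sum. The terms with $j>i$ are handled in the same way, using $\varepsilon_j\sum_{i<j}c_{ij}\eta_i$.

Finally, let $\varphi(d)=\min(|d|,d^2)$. Then $\varphi(d+d')\le4\varphi(d)+4\varphi(d')$, and Assumption 4.2 gives
$$
|f_i'(z+d)-f_i'(z)-f_i''(z)d|\le\omega\varphi(d). \tag{7}
$$

### B.2 Decomposition of the GR Estimator

**Lemma B.1.** *Under Assumptions 4.1 and 4.2, there is a decomposition $\hat w_t^{\rm GR}-w_*=v_t+\delta_t$ with the following properties. For $i\in I_t$ set $\xi_i=x_i^\top v_t$ and $r_i=x_i^\top\delta_t$, and let $\Lambda=\sum_{i\le N}\tau_i^2$. Then:*

(a) $\mathbb E\|v_t\|_{V_t}^2\le\nu^2p$ *and* $\|\xi_i\|_{L^8}^2\le C\tau_i$;

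(b) $\mathbb E\|\delta_T\|_{V_T}^2+\mathbb E\sum_ir_i^2\le C(b_T+\Lambda)$;

(c) $\big\|\sum_ir_i^2\big\|_{L^2}\le C(b_T+\Lambda+\sqrt\Lambda)$.

**Proof.** *Step 1: the linear part.* Let $\Gamma_t=\sum_{i\in I_t}a_ix_ix_i^\top\succeq G_t$ and $M_t=(V_{t-1}+\Gamma_t)^{-1}\preceq V_t^{-1}$. Define $v_0=0$ and
$$
v_t=M_t\Big(V_{t-1}v_{t-1}+\sum_{i\in I_t}\varepsilon_ix_i\Big). \tag{8}
$$
Then $\delta_0=-w_*$, and $v_t=K_t\varepsilon$ for a deterministic matrix $K_t$ whose columns outside $I_{1:t}$ vanish.

We claim that $K_tK_t^\top\preceq V_t^{-1}$. This holds for $t=0$. The two terms in (8) involve disjoint sets of noise variables, so by induction
$$
K_tK_t^\top=M_t(V_{t-1}K_{t-1}K_{t-1}^\top V_{t-1}+G_t)M_t\preceq M_t(V_{t-1}+\Gamma_t)M_t=M_t\preceq V_t^{-1}.
$$
Hence, for $i\in I_t$, we have $\xi_i=\sum_{j\in I_{1:t}}k_{ij}\varepsilon_j$ with
$$
\sum_jk_{ij}^2\le\tau_i,\qquad 0\le k_{ii}=x_i^\top M_tx_i\le\tau_i .
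$$
Part (a) follows from $\operatorname{Cov}(v_t)\preceq\nu^2V_t^{-1}$ and (5).

*Step 2: the equation for the remainder.* By (7) and the mean value theorem,
$$
f_i'(z_i^*+\xi_i+r_i)=\beta_i-\varepsilon_i+(a_i+\eta_i)\xi_i+e_i+c_ir_i,\qquad |e_i|\le\omega\xi_i^2,\quad c_i\ge1 .
$$
Insert this into the first-order condition for $\hat w_t^{\rm GR}$. Then subtract (8), written as $V_{t-1}(v_t-v_{t-1})+\sum_{i\in I_t}x_i(a_i\xi_i-\varepsilon_i)=0$. The result is
$$
V_{t-1}(\delta_t-\delta_{t-1})+\sum_{i\in I_t}x_i(c_ir_i+\rho_i)+Z_t=0, \tag{9}
$$
where
$$
\rho_i=\beta_i+e_i+k_{ii}\eta_i\varepsilon_i,\qquad Z_t=\sum_{i\in I_t}\sum_{j\ne i}x_ik_{ij}\eta_i\varepsilon_j .
$$
By (a), $\|\rho_i\|_{L^4}\le|\beta_i|+C\tau_i$. By (6), $\|V_t^{-1/2}Z_t\|_{L^4}^2\le C\sum_{i\in I_t}\tau_i^2$. Therefore
$$
W:=\sum_i\rho_i^2+\sum_t\|Z_t\|_{V_t^{-1}}^2\quad\text{satisfies}\quad\|W\|_{L^2}\le C\Big(\sum_i\beta_i^2+\Lambda\Big). \tag{10}
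$$

Strong convexity also gives
$$
\|\hat w_t^{\rm GR}-w_*\|_{V_t}\le\Big\|V_{t-1}(\hat w_{t-1}^{\rm GR}-w_*)-\sum_{i\in I_t}x_if_i'(z_i^*)\Big\|_{V_t^{-1}}.
$$
By induction $\delta_t\in L^8$, so all moments used below are finite.

*Step 3: an energy inequality.* Define
$$
\mathcal E_t=\|\delta_t-\delta_{t-1}\|_{V_{t-1}}^2+\sum_{i\in I_t}r_i^2,\qquad \mathcal E=\sum_t\mathcal E_t .
$$
Take the inner product of (9) with $2\delta_t$. Using $c_i\ge1$ and $\|\delta_t\|_{V_t}^2=\|\delta_t\|_{V_{t-1}}^2+\sum_{i\in I_t}r_i^2$, we obtain
$$
\|\delta_t\|_{V_t}^2-\|\delta_{t-1}\|_{V_{t-1}}^2+\mathcal E_t\le-2\sum_{i\in I_t}\rho_ir_i-2Z_t^\top\delta_t .
$$
As a function of $\delta_t$, the quantity $\mathcal E_t$ is a quadratic with matrix $V_t$. It is minimized at $\pi_t=V_t^{-1}V_{t-1}\delta_{t-1}$, so
$$
\mathcal E_t\ge\|\delta_t-\pi_t\|_{V_t}^2+\sum_{i\in I_t}(x_i^\top\pi_t)^2 .
$$
Young's inequality now gives
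$$
-2\sum_{i\in I_t}\rho_ir_i\le\tfrac14\mathcal E_t+4\sum_{i\in I_t}\rho_i^2,\qquad -2Z_t^\top(\delta_t-\pi_t)\le\tfrac14\mathcal E_t+4\|Z_t\|_{V_t^{-1}}^2 .
$$
Summing over $t$ yields
$$
\|\delta_T\|_{V_T}^2+\tfrac12\mathcal E\le\|w_*\|_{V_0}^2+4W-2\mathcal M,\qquad \mathcal M=\sum_tZ_t^\top\pi_t . \tag{11}
$$
Let $\mathcal F_t$ be generated by the labels in $I_{1:t}$. The vector $\pi_t$ is $\mathcal F_{t-1}$-measurable. Also $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$, because in each term of $Z_t$ the centered factor $\eta_i$ is independent of $(\varepsilon_j,\mathcal F_{t-1})$. Thus $\mathcal M$ is a sum of martingale differences. Taking expectations in (11) and using (10) proves (b).

*Step 4: the second moment.* For $i\in I_t$ let $\xi_i^-=\sum_{j\in I_{1:t-1}}k_{ij}\varepsilon_j$. Then
$$
Z_t^\top\pi_t=\sum_{i\in I_t}(x_i^\top\pi_t)\xi_i^-\eta_i+\sum_{\substack{i,j\in I_t\\ i\ne j}}(x_i^\top\pi_t)k_{ij}\eta_i\varepsilon_j .
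$$
Put $Y=\max_{i\le N}\{(\xi_i^-)^2+\tau_i\}$. Applying (5) and (6) conditionally on $\mathcal F_{t-1}$,
$$
\mathbb E[(Z_t^\top\pi_t)^2\mid\mathcal F_{t-1}]\le C\sum_{i\in I_t}(x_i^\top\pi_t)^2\{(\xi_i^-)^2+\tau_i\}\le CY\mathcal E_t .
$$
By (5), $\mathbb EY^2\le\sum_i\mathbb E\{(\xi_i^-)^2+\tau_i\}^2\le C\Lambda$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$
\mathbb E\mathcal M^2\le C\,\mathbb E[Y\mathcal E]\le C\sqrt\Lambda\,\|\mathcal E\|_{L^2}.
$$
Hence (10) and (11) imply
$$
\|\mathcal E\|_{L^2}\le C(b_T+\Lambda)+C\Lambda^{1/4}\|\mathcal E\|_{L^2}^{1/2}.
$$
The last term is at most $\frac12\|\mathcal E\|_{L^2}+C\sqrt\Lambda$. Since $\sum_ir_i^2\le\mathcal E$, this proves (c). ∎

### B.3 The Oracle and the Main Theorem

If $I_{1:t}$ is treated as a single task, GR equals $\hat w_t^{\rm ORA}$. So Lemma B.1 and its proof also apply to the oracle, with leverages $\tau_i^o=x_i^\top V_t^{-1}x_i\le\tau_i$. These satisfy $\sum_i\tau_i^o\le p$, and hence $\sum_i(\tau_i^o)^2\le ph_t$.

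**Proof of Lemma 4.1.** Drop the index $t$, and put $s=\lambda_{\min}(S)$. From $S\preceq F\preceq LS$ and $\sigma^2S\preceq\Omega\preceq\nu^2S$ we get $(\sigma^2/L)F\preceq\Omega\preceq\nu^2F$. Therefore
$$
(\sigma^2/L^2)\operatorname{tr}S^{-1}\le\mathcal L^*\le\nu^2\operatorname{tr}S^{-1}. \tag{12}
$$
Since $V\succeq sI$ and $1/s=(\kappa/p)\operatorname{tr}S^{-1}$, every random vector $d$ satisfies
$$
\mathbb E\|d\|^2/\mathcal L^*\le C(\kappa/p)\,\mathbb E\|d\|_V^2 . \tag{13}
$$

Write $\hat w^{\rm ORA}-w_*=v+\delta$ as in Lemma B.1 with one task. Here $v=(F+\lambda I)^{-1}\sum_i\varepsilon_ix_i$, so $\mathbb E\|v\|^2=\operatorname{tr}\{(F+\lambda I)^{-2}\Omega\}$. As $\lambda/s\le1/m$, this lies between $(1+1/m)^{-2}\mathcal L^*$ and $\mathcal L^*$. Thus
$$
\Big|\|v\|_{L^2}/\sqrt{\mathcal L^*}-1\Big|\le\frac1{m+1}\le\sqrt{\kappa/m}.
$$
Taking the inner product of (9) with $\delta$ gives
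$$
\|\delta\|_V\le\|\lambda w_*\|_{V^{-1}}+\Big(\sum_i\rho_i^2\Big)^{1/2}+\|Z_1\|_{V^{-1}}.
$$
By (10) and $h\le1/m$,
$$
\mathbb E\|\delta\|_V^2\le C(R^4\|w_*\|^2/s+ph)\le Cp/m .
$$
Now apply (13) and the triangle inequality in $L^2$. ∎

**Proof of Theorem 4.2.** We may assume $t=T$, and we drop this index. Inequality (3) follows from Lemma B.1(a) and (b).

We first claim that $\hat w_s^{\rm CGR}$ minimizes
$$
Q_s(w)=\tfrac12\|w\|_{V_0}^2+\sum_{i\in I_{1:s}}g_i(x_i^\top w)
$$
for every $s$. This holds for $s=0$. If it holds for $s-1$, then $Q_{s-1}(w)$ equals $\frac12\|w-\hat w_{s-1}^{\rm CGR}\|_{H_{s-1}}^2$ plus a constant. So Step 3 of Algorithm 1 minimizes $Q_s$.

Let $\Delta=\hat w^{\rm CGR}-\hat w^{\rm ORA}$. Evaluating $\nabla Q_T$ at the oracle and using the oracle's first-order condition gives
$$
H\Delta=\sum_iq_ix_i,\qquad q_i=(f_i'-g_i')(x_i^\top\hat w^{\rm ORA}).
$$
Let $\xi_i^o,r_i^o$ be the quantities of Lemma B.1 for the oracle. Put $\bar\xi_i=\xi_i-\xi_i^o$, $\bar r_i=r_i-r_i^o$ and $\mathcal R=\sum_i\bar r_i^2$. Then $z_i-x_i^\top\hat w^{\rm ORA}=\bar\xi_i+\bar r_i$, so (7) gives
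$$
|q_i|\le4\omega\{\bar\xi_i^2+\varphi(\bar r_i)\}.
$$
Because $\tau_i^o\le\tau_i$, Lemma B.1 gives
$$
\|\bar\xi_i\|_{L^4}^2\le C\tau_i,\qquad \mathbb E\mathcal R\le C(b+\Lambda),\qquad \mathbb E\mathcal R^2\le C\{(b+\Lambda)^2+\Lambda\}. \tag{14}
$$

If $\Delta\ne0$, set $\theta_i=|x_i^\top\Delta|/\|\Delta\|_V$. Then $\sum_i\theta_i^2\le1$ and $\theta_i\le\sqrt h$. Since $H\succeq V$, we have $\|\Delta\|_V^2\le\sum_iq_ix_i^\top\Delta$, and therefore
$$
\|\Delta\|_V\le\sum_i\theta_i|q_i|\le4\omega\Big\{\sqrt h\sum_{i\in A}\bar\xi_i^2+\Big(\sum_{i\notin A}\bar\xi_i^4\Big)^{1/2}+\min(\sqrt{\mathcal R},\sqrt h\,\mathcal R)\Big\}.
$$
The final bound is trivial if $\Delta=0$.

Let $\Xi=h(\sum_{i\in A}\tau_i)^2+\sum_{i\notin A}\tau_i^2$. By (14) and Minkowski's inequality, the first two terms in braces have second moments at most $C\Xi$. With $\psi(u)=\min(u,hu^2)$, the third has second moment at most
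$$
\min(\mathbb E\mathcal R,\,h\,\mathbb E\mathcal R^2)\le C\{\psi(b+\Lambda)+h\Lambda\}.
$$
Since $h\le1$, we have $h\Lambda\le\Xi$. The function $\psi$ is nondecreasing and satisfies $\psi(3u)\le9\psi(u)$. Using also $\tau_i\le1$,
$$
\psi(b+\Lambda)\le9\Big\{\psi(b)+\psi\Big(\sum_{i\in A}\tau_i^2\Big)+\psi\Big(\sum_{i\notin A}\tau_i^2\Big)\Big\}\le9\{\psi(b)+\Xi\}.
$$
Thus $\mathbb E\|\Delta\|_V^2\le C\omega^2\{\psi(b)+\Xi\}$, which is (2). ∎

**Proof of Corollary 4.3.** For the squared loss, $g_i-f_i$ is constant and $H_t=V_t$. Hence the two updates of Algorithm 1 coincide, and the minimizer of $Q_t$ is the oracle. The common error is $V_t^{-1}(\sum_i\varepsilon_ix_i-V_0w_*)$. Its component along $u_j$ has mean square
$$
\frac{\sigma^2s_j+\sigma^4/e_j}{(s_j+\sigma^2/e_j)^2}=\frac{\sigma^2}{s_j+\sigma^2/e_j}.
$$
Sum over $j$. This argument uses only second moments of the noise. ∎

### B.4 Leverage Bounds and Their Consequences

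The next lemma applies the standard determinant argument (Lai and Wei, 1982) to subsets of the stream.

**Lemma B.2.** *Let $V_0=\lambda I$, $\|x_i\|\le R$ and $\gamma=R^2/\lambda$. Arrange the leverages of any collection of samples as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, padded with zeros. For every integer $k\ge1$,*
$$
\sum_{j\le k}\tau_{(j)}\le p\log\Big(1+\frac{\gamma k}p\Big),\qquad \sum_{j>k}\tau_{(j)}^2\le\frac{5p^2}k\log^2\Big(e+\frac{\gamma k}p\Big).
$$

**Proof.** For a set $A$ of at most $k$ samples, let $U_t=\lambda I+\sum_{i\in A\cap I_{1:t}}x_ix_i^\top\preceq V_t$. Applying $1-u\le-\log u$ to the eigenvalues of $U_t^{-1}U_{t-1}$ gives
$$
\sum_{i\in A\cap I_t}\tau_i\le\operatorname{tr}(I-U_t^{-1}U_{t-1})\le\log\frac{\det U_t}{\det U_{t-1}}.
$$
Sum over $t$ and use $\det U_T\le(\operatorname{tr}U_T/p)^p\le(\lambda+kR^2/p)^p$. This proves the first claim.

It follows that $\tau_{(j)}\le(p/j)\log(1+\gamma j/p)$, and the right side decreases in $j$. Put $l=\log(e+\gamma k/p)\ge1$. Comparison with an integral gives
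$$
\sum_{j>k}\tau_{(j)}^2\le\frac{p^2}k\int_1^\infty\frac{(l+\log u)^2}{u^2}\,du=\frac{p^2}k(l^2+2l+2)\le\frac{5p^2l^2}k .\qquad∎
$$

**Proof of Corollary 4.4.** Here $\gamma=1$ and $b_t\le Bp$. Lemma B.2 with $k=p$, together with $\tau_i\le1$, gives $\sum_i\tau_i^2\le Cp$. So the right side of (3) is at most $Cp$, and that of (2) with $A=\emptyset$ is at most $C\omega^2p$.

If $h_t=0$, all features vanish and CGR equals the oracle. Otherwise take $k=\lceil1/h_t\rceil\le2/h_t$. Let $A$ contain the $k$ samples of largest leverage, or all samples if there are fewer. By Lemma B.2, each of the three terms in braces in (2) is at most
$$
Ch_tp^2\log^2\{e+1/(ph_t)\}.
$$
The better of the two choices of $A$ gives the bound $C\omega^2p\,\Phi(ph_t)$.

The remaining claims follow from (13), Lemma 4.1, $h_t\le1/m_t$ and the triangle inequality in $L^2$. ∎

**Proof of Theorem 4.5.** Put $l_\alpha=\log(e/\alpha)$. Here $\lambda=\alpha R^2$ and $\gamma=1/\alpha$.

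*Buffer size.* Fix $t$ and let $k=|\mathcal B_t|$. Let $U$ and $U'$ be the values of $V+\sum_{j\in\mathcal P_t}x_jx_j^\top$ before and after the loop in Step 2. By the matrix determinant lemma, each removal multiplies the determinant by at most $1-\alpha$. Since $U'\succeq\lambda I$ and $\operatorname{tr}(U-U')\le kR^2$, the AM–GM inequality gives
$$
e^{k\alpha}\le\frac{\det U}{\det U'}\le\Big(1+\frac{k}{p\alpha}\Big)^p .
$$
With $u=k\alpha/p$, this yields
$$
e^u\le1+u/\alpha^2\le(1+u)/\alpha^2\le2e^{u/2}/\alpha^2 .
$$
Hence $u\le4l_\alpha$, which is the stated bound.

*Risk.* The sets $\mathcal P_1,\dots,\mathcal P_t,\mathcal B_t$ partition $I_{1:t}$. They depend only on the features, so they are deterministic. The estimator $\hat w_t^{\rm DGR}$ is CGR run on this sequence of $t+1$ tasks, and regrouping changes neither the oracle nor the final matrix $V_t$. We apply (2) to this sequence with $A=\emptyset$.

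First, $b_t\le\alpha Bp$. Second, the samples in $\mathcal B_t$ have leverages $\tau_i^o$, whose squares sum to at most $ph_t$. Third, every other sample has leverage at most $\alpha$, by the stopping rule in Step 2. Lemma B.2 with $k'=\lceil pl_\alpha/\alpha\rceil\le2pl_\alpha/\alpha$ bounds the sum of their squared leverages by
$$
k'\alpha^2+\frac{5p^2}{k'}\log^2\Big(e+\frac{k'}{\alpha p}\Big)\le2p\alpha l_\alpha+\frac{5p\alpha}{l_\alpha}\log^2\Big(e+\frac{2l_\alpha}{\alpha^2}\Big)\le Cp\alpha l_\alpha .
$$
Adding the three contributions proves the bound on the distance to the oracle. The bound on the gap follows from (13), Lemma 4.1, $h_t\le1/m_t$ and the triangle inequality in $L^2$. ∎
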